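\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Convergence Proof for Linear Query Optimization\\ under Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under approximate differential privacy, the best strategy for a batch of linear queries is found by minimizing $\tr(VX^{-1})$ over positive definite matrices with unit diagonal. Yuan, Yang, Zhang and Hao solve this program with a damped Newton method, COA. Their main result is that COA converges to the optimum, linearly from every feasible start and quadratically near the solution.

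This paper gives a short algebraic proof of that result. It combines the identity $1/(1+s)=1-s+s^2/(1+s)$ with a submultiplicative matrix norm. It needs no Lipschitz bound on the Hessian, no third derivatives, no self-concordance theory and no duality. All constants are explicit in one condition number. The linear rate also holds when the Newton system is only partly solved by conjugate gradients.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} requires published statistics to be noisy enough to conceal any single record. When many linear queries are answered together, the resulting error depends on where the noise is added. The matrix mechanism \cite{Li} adds it to the answers of an auxiliary set of queries, the \emph{strategy}, and reconstructs the requested \emph{workload} from them.

For Gaussian noise, Yuan, Yang, Zhang and Hao \cite{Yuan} reduce the choice of strategy to a convex program with objective $F(X)=\tr(VX^{-1})$. They solve it by COA, a Newton method with backtracking. Their main result \cite[Theorems 1--3]{Yuan} has three parts: global convergence, a global linear rate, and a local quadratic rate.

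This paper proves all three parts, for the same algorithm and under the same hypotheses, from two observations. First, the expansion of $F$ about any point has a remainder in closed form. Second, after we rescale $V$ and move the current iterate to the identity, the norm defined by the quadratic term of the expansion is submultiplicative. The remainder can then be estimated as if the matrices were numbers.

Let $d$ be the length of the Newton direction in this norm. Evaluated along that direction, the expansion shows that a step gains at least a constant times $\min(d^2,1)$. Evaluated at the optimum, it shows that at most a constant times $\min(d^2,1)$ remains to be gained. This is the linear rate. The quadratic rate comes from multiplying out the optimality condition.

Section~\ref{sec:back} states the problem and reviews earlier analyses. Section~\ref{sec:form} introduces the norm and the expansion. Section~\ref{sec:alg} states the convergence results, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix. Table~\ref{tab} lists the notation.

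\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$V$, $\lambda_1(V)$ & Positive definite $n\times n$ input and its smallest eigenvalue\\
$F(X)$, $G(X)$ & Objective $\tr(VX^{-1})$ and its gradient $-X^{-1}VX^{-1}$\\
$\cZ$ & Symmetric matrices with zero diagonal\\
$X_k$, $\Delta_k$, $\alpha_k$ & Iterate, search direction and step size\\
$X_*$, $g_k$ & Minimizer and gap $F(X_k)-F(X_*)$\\
$\kappa$ & Condition number $nF(X_0)/\lambda_1(V)$\\
$\|\cdot\|$, $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ & Operator norm, Frobenius norm, Frobenius inner product\\
$\widehat Z$, $(\cdot,\cdot)$, $|\cdot|$ & Local form of $Z$, local inner product, local norm\\
\hline
\end{tabular}
\end{table}

\section{Background}\label{sec:back}

\subsection{Preliminaries}

A workload $W\in\mathbb R^{m\times n}$ asks for $Wx$, where $x$ is a vector of counts. Given a strategy $A$ of full column rank, the matrix mechanism releases $W(x+A^\dagger b)$. The noise $b$ is spherical Gaussian, with scale proportional to the largest Euclidean column norm $\|A\|_{2,\infty}$. For fixed privacy parameters $(\epsilon,\delta)$, the expected squared error is proportional to
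\[
J(A)=\|A\|_{2,\infty}^2\,\tr\bigl(V(A^TA)^{-1}\bigr),\qquad V=W^TW.
\]
As in \cite{Yuan}, we assume $V\succ0$; a singular $W^TW$ is replaced there by $W^TW+\theta I$ with $\theta>0$. The program to be solved is
\begin{equation}\label{eq:prog}
\min_X\ F(X)=\tr(VX^{-1})\quad\text{s.t.}\quad \diag(X)=\mathbf 1,\ \ X\succ0 .
\end{equation}
For $n=1$ there is only one feasible point, so we take $n\ge2$.

\medskip\noindent\textbf{Algorithm COA \cite{Yuan}.} Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$ and a feasible $X_0$. For $k=0,1,\dots$, write $X=X_k$ and do the following.
\begin{enumerate}
\item Let $\Delta_k$ minimize, over $\Delta\in\cZ$, the second-order model\footnote{In \cite{Yuan} the last term is written with a Kronecker-product Hessian, and symmetry of $\Delta$ is not imposed. That model is strictly convex and invariant under transposition, so its minimizer is the same.}
\begin{equation}\label{eq:model}
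F(X)+\langle G(X),\Delta\rangle+\tr\bigl(X^{-1}VX^{-1}\Delta X^{-1}\Delta\bigr).
\end{equation}
\item Let $\alpha_k$ be the first $t$ in the sequence $1,\beta,\beta^2,\dots$ such that
\begin{equation}\label{eq:test}
X+t\Delta_k\succ0\quad\text{and}\quad F(X+t\Delta_k)\le F(X)+\sigma t\,\langle G(X),\Delta_k\rangle .
\end{equation}
\item Set $X_{k+1}=X+\alpha_k\Delta_k$.
\end{enumerate}
We omit the stopping test, since the sequence is constant once it reaches an optimum. The convergence proofs in \cite{Yuan} take $\Delta_k$ to be the exact minimizer of \eqref{eq:model}, and so do our Theorems~\ref{thm:1}--\ref{thm:3}. Section~\ref{sec:trunc} treats inexact directions.

\subsection{Existing Analyses}

\textbf{The original proof.} Yuan et al.\ \cite{Yuan} bound the spectra of the iterates, the gradient and the $n^2\times n^2$ Hessian. They then estimate third derivatives to establish self-concordance. Their linear rate invokes an error bound from the theory of composite minimization \cite{TY}. Their quadratic rate invokes two inequalities for self-concordant functions and the nonexpansiveness of scaled proximal maps.

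\medskip\noindent\textbf{The textbook proof.} The simplest earlier route that we know is the general analysis of Newton's method \cite[\S9.5.3, \S10.2.4]{BV}; see also \cite{SS}. Compactness of the level set supplies two-sided bounds and a Lipschitz constant for the Hessian. One must check that the trial points stay where these bounds hold. Taylor's theorem then handles a damped phase. The Lipschitz bound is integrated twice to show that unit steps are eventually accepted, and once more to show that the gradient contracts. Finally, gradient norms are converted to distances. In our proof, a single inequality gives positive definiteness, sufficient decrease and unit steps, and nothing is integrated.

\medskip\noindent\textbf{Self-concordance.} Hendrych, Besan\c con and Pokutta \cite{HBP} prove that $\tr(X^{-1})$ is self-concordant on bounded parts of the positive definite cone. This makes the theory of Nesterov and Nemirovskii \cite{NN} available, but that theory then carries the convergence proof. Measuring steps in the Hessian norm, and the step length $1/(1+d)$, are ideas from \cite{NN}. The change of coordinates used below, and a comparison of the local norm with the Frobenius norm, also occur in \cite{HBP}.

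\medskip\noindent\textbf{Stable Hessians.} Karimireddy, Stich and Jaggi \cite{KSJ} give a short proof of a global linear rate when the Hessian varies by a bounded factor over the level set. Their hypothesis does not yield a quadratic rate. Lemma~\ref{lem:opt}(a) follows their method of minimizing a quadratic lower bound in the local norm.

\medskip\noindent\textbf{Fixed-point iterations.} Denisov et al.\ \cite{Den} solve Program~\eqref{eq:prog} by a different iteration and prove its local convergence. Rush \cite{Rush} proves its global convergence. These results do not concern COA. The optimality condition \eqref{eq:stat} below is a form of the equation $V=X_*\Lambda X_*$, with $\Lambda$ diagonal, that appears in \cite{Den}.

\medskip
The overall plan of our proof, which bounds the step, the gap and the Newton error, is classical, as is the expansion of the inverse. Our contribution is to obtain each of these bounds from an exact identity in a few lines.

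\section{The Convex Problem in Local Coordinates}\label{sec:form}

We first recall why Program~\eqref{eq:prog} is the right problem. This reduction is due to \cite{Yuan}; the proof in the Appendix avoids their use of duality.

\begin{lemma}\label{lem:red}
If $X_*$ solves Program~\eqref{eq:prog} and $A^TA=X_*$, then $A$ minimizes $J$ over all strategies of full column rank.
\end{lemma}

\noindent\textbf{Normalization.} Multiplying $V$ by a positive number changes neither the iterates nor
\[
\kappa=nF(X_0)/\lambda_1(V).
\]
Our theorems are invariant under this scaling. We therefore assume in the lemmas and proofs that $\lambda_1(V)=n$, so that $\kappa=F(X_0)$. Let $\cX$ be the set of feasible $X$ with $F(X)\le\kappa$.

\begin{lemma}\label{lem:level}
Every feasible $X$ satisfies $F(X)\ge n$ and
\[
X\preceq nI\preceq V\preceq F(X)\,X .
\]
Hence $\kappa\ge2$, Program~\eqref{eq:prog} has a minimizer, and $X'\preceq\kappa X$ for all $X,X'\in\cX$.
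\end{lemma}

\noindent\textbf{The local norm.} Fix $X\in\cX$. The \emph{local form} of a matrix $Z$ is $\widehat Z=X^{-1/2}ZX^{-1/2}$. Thus $\widehat X=I$, and $M=\widehat V$ satisfies $I\preceq M\preceq\kappa I$ by Lemma~\ref{lem:level}. On all real $n\times n$ matrices, define
\[
(B,C)=\tr(BMC^T),\qquad |B|=(B,B)^{1/2}=\|BM^{1/2}\|_F .
\]
For symmetric $P$, cyclicity of the trace gives
\begin{equation}\label{eq:sym}
(B,PC)=(PB,C),\qquad \lambda_{\min}(P)\,|B|^2\le(B,PB)\le\lambda_{\max}(P)\,|B|^2 .
\end{equation}

\begin{lemma}\label{lem:local}
For all $B,C,Z$,
\begin{gather}
\|B\|\le|B|,\qquad |BC|\le\|B\|\,|C|\le|B|\,|C|,\label{eq:mult}\\
\|Z\|_F\le n\,|\widehat Z|\le\kappa^{3/2}\|Z\|_F.\label{eq:equiv}
\end{gather}
If $X+\Delta\succ0$ and $S=\widehat\Delta$, then
\begin{equation}\label{eq:exp}
F(X+\Delta)=\bigl(I,(I+S)^{-1}\bigr)=F(X)-(I,S)+\bigl(S,(I+S)^{-1}S\bigr).
\end{equation}
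\end{lemma}

Identity \eqref{eq:exp} requires only $X\succ0$, and its last term is positive for $\Delta\neq0$. It therefore also shows that $F$ is strictly convex.

\section{Convergence of the Optimization Algorithm}\label{sec:alg}

Sections~\ref{sec:dir} and~\ref{sec:step} describe one iteration, in the local coordinates of a point $X=X_k\in\cX$. Section~\ref{sec:thm} compares that iteration with the optimum and states the theorems.

\subsection{The Search Direction}\label{sec:dir}

Let $\cT=\{\widehat\Delta:\Delta\in\cZ\}$. With $S=\widehat\Delta$ we have $\langle G(X),\Delta\rangle=-(I,S)$, and the model \eqref{eq:model} becomes
\[
F(X)-(I,S)+|S|^2 .
\]
Its unique minimizer $D=\widehat{\Delta}_k$ over $\cT$ is the orthogonal projection of $I/2$ onto $\cT$. That is,
\begin{equation}\label{eq:newton}
(I,S)=2(D,S)\qquad\text{for all }S\in\cT .
\end{equation}
Put $d=|D|$. Taking $S=D$ gives $\langle G(X),\Delta_k\rangle=-(I,D)=-2d^2$.

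\subsection{The Step Size}\label{sec:step}

\begin{lemma}\label{lem:step}
Every $t$ with $0<t\le1/(d+\frac12+\sigma)$ passes the test \eqref{eq:test}. Consequently $\alpha_k=1$ whenever $d\le\frac12-\sigma$, and in all cases
\begin{equation}\label{eq:dec}
F(X_k)-F(X_{k+1})\ge\sigma\beta\min(d^2,1).
\end{equation}
\end{lemma}

By induction, the line search always terminates and every iterate lies in $\cX$.

\subsection{Theoretical Analysis}\label{sec:thm}

Let $X_*$ be any minimizer of Program~\eqref{eq:prog}. In the local coordinates of $X\in\cX$, put
\[
Y=\widehat{X}_*,\qquad E=Y-I\in\cT,\qquad g=F(X)-F(X_*).
\]

\begin{lemma}\label{lem:opt}
The following estimates hold.
\begin{enumerate}
\item[(a)] $g\le\kappa\min(d^2,1)$.
\item[(b)] $\kappa^{-1}|E|\le\sqrt g\le\kappa|E|$.
\item[(c)] $|E-D|\le\kappa^2|E|^2$.
\end{enumerate}
\end{lemma}

The next three statements are Theorems 1--3 of \cite{Yuan}, with explicit constants. They hold for every $V\succ0$, every feasible $X_0$, and all $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$.

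\begin{theorem}[Global convergence]\label{thm:1}
Program~\eqref{eq:prog} has a unique minimizer $X_*$. The values $F(X_k)$ are nonincreasing and tend to $F(X_*)$, and $X_k\to X_*$.
\end{theorem}

\begin{theorem}[Global linear rate]\label{thm:2}
Let $\rho=1-\sigma\beta/\kappa$. For every $k\ge0$,
\[
g_{k+1}\le\rho\,g_k\qquad\text{and}\qquad\|X_k-X_*\|_F\le n\kappa^{3/2}\rho^{k/2}.
\]
\end{theorem}

\begin{theorem}[Local quadratic rate]\label{thm:3}
Suppose that $\|X_k-X_*\|_F\le n\kappa^{-5/2}\sqrt{\sigma\beta}\,(\frac12-\sigma)$, as is the case for all large $k$. Then for every $j\ge k$ we have $\alpha_j=1$ and
\[
\|X_{j+1}-X_*\|_F\le\frac{\kappa^5}{n}\,\|X_j-X_*\|_F^2 .
\]
\end{theorem}

In particular, COA reaches relative error $\eta\in(0,1)$ in the objective within $\lceil\frac{\kappa}{\sigma\beta}\ln\frac{\kappa}{\eta}\rceil$ iterations, because $g_0/F(X_*)\le\kappa$. For the start $X_0=I$, we have $\kappa=n\tr(V)/\lambda_1(V)$.

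\subsection{A Truncated Algorithm}\label{sec:trunc}

The implementation in \cite{Yuan} computes $\Delta_k$ by a few conjugate gradient steps on $\cZ$, started at zero. The initial residual $R_k$ is $-G(X_k)$ with its diagonal set to zero. Each conjugate gradient iterate minimizes the quadratic over a Krylov subspace containing the initial residual \cite[\S5.1]{NW}. The next theorem thus covers any positive number of inner steps. We claim no quadratic rate in this case.

\begin{theorem}[Truncated directions]\label{thm:4}
Suppose that each $\Delta_k$ minimizes \eqref{eq:model} only over some subspace of $\cZ$ that contains $R_k$. Then Theorems~\ref{thm:1} and~\ref{thm:2} hold with $\rho=1-\sigma\beta/\kappa^4$.
\end{theorem}

\section{Conclusions and Future Work}\label{sec:concl}

The convergence theory of COA follows from one exact expansion, one submultiplicative norm and the optimality condition. The unit diagonal enters the convergence proof only through the bound $X\preceq nI$. Theorems~\ref{thm:1}--\ref{thm:3} therefore remain valid under additional linear equality constraints, such as a prescribed band structure, if $\cZ$ is restricted accordingly.

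We have not optimized the powers of $\kappa$. For a singular workload, our iteration bound grows polynomially in $1/\theta$. It would be useful to know whether the homotopy method of \cite{Yuan} achieves a bound polynomial in $\log(1/\theta)$.

\appendix
\section*{Appendix}

\section{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Let $A'$ have full column rank, and put $Z=A'^TA'/\|A'\|_{2,\infty}^2$. Then $J(A')=F(Z)$ and $\diag(Z)\le\mathbf 1$. Raising the diagonal entries of $Z$ to $1$ gives a feasible $X\succeq Z$. Since $X^{-1}\preceq Z^{-1}$, we get $J(A')\ge F(X)\ge F(X_*)$. The columns of $A$ have norm $1$, so $J(A)=F(X_*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
We have $X\preceq\tr(X)I=nI\preceq V$, so $M=X^{-1/2}VX^{-1/2}\succeq I$. The trace of $M$ is $F(X)$. Hence $F(X)\ge n$ and $M\preceq F(X)I$, which means $V\preceq F(X)X$. For $X,X'\in\cX$ it follows that $X'\preceq V\preceq\kappa X$. Finally, $F$ is continuous on the compact set $\{X:(n/\kappa)I\preceq X\preceq nI\}$, and $\cX$ is a nonempty closed subset of it. So the minimum is attained.
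\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
From $I\preceq M\preceq\kappa I$ we get $\|B\|\le\|B\|_F\le|B|\le\sqrt\kappa\,\|B\|_F$. Together with $\|BCM^{1/2}\|_F\le\|B\|\,\|CM^{1/2}\|_F$, this gives \eqref{eq:mult}. Together with $\|X\|\le n$ and $\|X^{-1}\|\le\kappa/n$, it gives \eqref{eq:equiv}. For \eqref{eq:exp}, note that $F(X+\Delta)=\tr(M(I+S)^{-1})$ and substitute
\[
(I+S)^{-1}=I-S+S(I+S)^{-1}S.\qedhere
\]
\end{proof}

\section{Convergence Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For such $t$ we have $td<1$. Since $\|D\|\le d$, it follows that $I+tD\succeq(1-td)I\succ0$, and so $X+t\Delta_k\succ0$. By \eqref{eq:exp}, \eqref{eq:sym} and $(I,D)=2d^2$,
\[
F(X)-F(X+t\Delta_k)\ \ge\ 2td^2-\frac{t^2d^2}{1-td}\ =\ td^2\Bigl(2-\frac1{1/t-d}\Bigr)\ \ge\ 2\sigma td^2 .
\]
The last step uses $1/t-d\ge\frac12+\sigma$ and $(\frac12+\sigma)(2-2\sigma)\ge1$. This is \eqref{eq:test}.

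In particular, $t=1$ passes if $d\le\frac12-\sigma$. Every $t\le1/(1+d)$ passes as well, so $\alpha_k\ge\beta/(1+d)$. The decrease is therefore at least $2\sigma\beta d^2/(1+d)\ge\sigma\beta\min(d^2,1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Lemma~\ref{lem:level} gives $\kappa^{-1}I\preceq Y\preceq\kappa I$.

(a) Clearly $g\le F(X)\le\kappa$. Taking $S=E$ in \eqref{eq:exp} and \eqref{eq:newton}, and using \eqref{eq:sym}, we also get
\begin{equation}\label{eq:gap}
g=(I,E)-(E,Y^{-1}E)\le2d\,|E|-|E|^2/\kappa\le\kappa d^2 .
\end{equation}

(b) Put $U=I-Y^{-1}=Y^{-1}E=EY^{-1}$. Since $X_*$ is a minimizer, $\langle G(X_*),\Delta\rangle=0$ for all $\Delta\in\cZ$. In local form this says $\tr(Y^{-1}MY^{-1}S)=0$, that is,
\begin{equation}\label{eq:stat}
\bigl(I-U,\ S(I-U)\bigr)=0\qquad\text{for all }S\in\cT .
\end{equation}
The choice $S=E$ gives $(I-U,U)=0$. Hence
\[
g=(I,I)-(I,Y^{-1})=(I,U)=|U|^2 .
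\]
Now apply \eqref{eq:mult} to $E=YU$ and to $U=Y^{-1}E$.

(c) Multiplying out \eqref{eq:stat} with the help of \eqref{eq:sym} gives $(I,S)-2(U,S)+(U,SU)=0$. Substitute $(I,S)=2(D,S)$ in the first term and $U=E-EU$ in the second:
\[
2(E-D,S)=2(EU,S)+(U,SU)\qquad\text{for all }S\in\cT .
\]
By Cauchy--Schwarz and \eqref{eq:mult}, the right side is at most $(2|E|\,|U|+|U|^2)\,|S|$. Take $S=E-D$. Since $|U|\le\kappa|E|$ and $\kappa\ge2$,
\[
|E-D|\le|E|\,|U|+\tfrac12|U|^2\le\bigl(\kappa+\tfrac12\kappa^2\bigr)|E|^2\le\kappa^2|E|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:2}]
A minimizer exists by Lemma~\ref{lem:level}. Any other minimizer $X$ has $g=0$, so $X=X_*$ by Lemma~\ref{lem:opt}(b). By \eqref{eq:dec} and Lemma~\ref{lem:opt}(a),
\[
g_k-g_{k+1}\ge\sigma\beta\min(d^2,1)\ge(\sigma\beta/\kappa)\,g_k .
\]
Thus $g_{k+1}\le\rho g_k$, and $g_k\le\kappa\rho^k$ because $g_0\le\kappa$. Finally, \eqref{eq:equiv} and Lemma~\ref{lem:opt}(b) give $\|X_k-X_*\|_F\le n|E|\le n\kappa\sqrt{g_k}$.
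\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
By Lemma~\ref{lem:opt}(b) and \eqref{eq:equiv}, the hypothesis implies $g_k\le\sigma\beta(\frac12-\sigma)^2$. Let $j\ge k$ and work in the local coordinates of $X_j$. By \eqref{eq:dec}, $\sigma\beta\min(d^2,1)\le g_j\le g_k$. Hence $d\le\frac12-\sigma$, and $\alpha_j=1$ by Lemma~\ref{lem:step}. The local form of $X_{j+1}-X_*$ is therefore $D-E$. By \eqref{eq:equiv} and Lemma~\ref{lem:opt}(c),
\[
\|X_{j+1}-X_*\|_F\le n|D-E|\le n\kappa^2|E|^2\le\frac{\kappa^5}{n}\|X_j-X_*\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Write $R=R_k$. Equation \eqref{eq:newton} still holds for $S=D$ and for $S=\widehat R$. Lemma~\ref{lem:step} uses only the case $S=D$, and Lemma~\ref{lem:opt}(b) does not involve $D$. It remains to replace Lemma~\ref{lem:opt}(a).

For $\Delta\in\cZ$ we have $(I,\widehat\Delta)=\langle R,\Delta\rangle$. So \eqref{eq:equiv} gives
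\[
\|R\|_F^2=(I,\widehat R)=2(D,\widehat R)\le2d\,\kappa^{3/2}\|R\|_F/n ,
\]
and then $(I,E)\le\|R\|_F\,\|X_*-X\|_F\le2\kappa^{3/2}d\,|E|$. Using this bound in \eqref{eq:gap} yields $g\le\kappa^4d^2$, and hence $g\le\kappa^4\min(d^2,1)$. The proof of Theorems~\ref{thm:1} and~\ref{thm:2} now applies with $\rho=1-\sigma\beta/\kappa^4$.
\end{proof}

\end{document}
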